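# Lower Bounds for Convex Reformulations of Robust Resource Allocation with Cardinality Constrained Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract:** The size of exact convex reformulations of robust resource allocation with cardinality constrained uncertainty is studied. Allocations are nonnegative, and capacities enter as variables. The usual reformulation by duality spends two inequalities on each of the $N$ uncertain coefficients. Suppose that any two resources share at most one agent with uncertain coefficients in both, and that each budget lies between fixed fractions $\alpha>0$ and $1-\alpha$ of the number of uncertain coefficients of its resource. It is proved that, whatever the coefficient values, every exact reformulation needs $\Omega(N/\log N)$ constraints. Auxiliary variables and linear equations are free, and each constraint may be a linear inequality, a second-order cone of any dimension, an exponential cone or a matrix inequality of bounded order. For such budgets, the bound also holds for almost all patterns with $n$ agents, at most $n$ resources and $d\le n^{1/2-\eta}$ uncertain coefficients per resource, where $\eta>0$ is fixed.

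**Key Words:** Robust Resource Allocation, Cardinality Constrained Uncertainty, Extended Formulation, Lower Bound

## 1 Introduction

Distributed resource allocation problems are often solved by primal-dual dynamics, in which each inequality is enforced by a multiplier or a projection [1]. The size of such an algorithm therefore depends on the number of inequalities used to describe the feasible set.

This number grows when the allocation coefficients are uncertain. Zeng et al. [2] treated polyhedral uncertainty. Wei et al. [3] treated the cardinality constrained uncertainty of Bertsimas and Sim [4], whose dual reformulation has two inequalities for every uncertain coefficient. The algorithm in [3] drives the multipliers of different agents to agreement, which amounts to replacing their local inequalities by the sum. Section 6 shows that this pooling changes the feasible set. The question is then whether some other choice of auxiliary variables, possibly with nonlinear constraints, can be both exact and much smaller.

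Large savings are sometimes possible. If all resources have the same deviations, one sorting network with $O(n\log n)$ inequalities serves all their budgets [5]. Moreover, lower bounds for single resources cannot simply be added, since minimum formulation size is not additive even under Cartesian products [6].

Lower bounds for linear formulations go back to Yannakakis [7]. Grande et al. [8] determined the minimum size for a hypersimplex, which is the scenario polytope of a single resource. The closest result we know for several resources is that of Aprile et al. [9] on bipartite stable set polytopes. It gives $\Omega(n\log n)$ linear inequalities for budget one and unit deviations on a projective plane, where $N$ has order $n^{3/2}$. For conic formulations, Fawzi [10], Averkov [11] and Saunderson [12] found obstructions based on neighborliness and applied them to non-polyhedral cones. We adopt from [12] the idea of measuring a constraint by its longest chain of faces.

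This paper makes three contributions:

1. A lower bound on exact convex reformulations is proved for every instance with nonnegative allocations, integer budgets and variable capacities. It depends only on the budgets and the positions of the uncertain coefficients, and it covers conic as well as linear constraints.
2. When the resources have bounded overlap, the budgets are balanced as in the abstract, and $N\ge n$, the dual reformulation is shown to be optimal within a factor $O(\log N)$. The comparison is with all exact reformulations whose constraints have face chains of bounded length.
3. An example with $n$ agents and $n$ resources is given in which interval or ellipsoidal uncertainty takes $2n$ linear or second-order cone constraints, while cardinality constrained uncertainty takes $\Omega(n^{3/2}/\log n)$.

Section 2 collects facts on graphs and faces. Section 3 defines the problem and its reformulations. Section 4 constructs the test points, and Section 5 proves the lower bound. Section 6 presents examples, and Section 7 states what remains open.

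## 2 Preliminary

We write $[n]=\{1,\dots,n\}$. All logarithms have base 2.

### 2.1 Graph Theory

Directed graphs have no loops but may have arcs in both directions. A set of nodes is *independent* if no arc joins two of them. A sequence of distinct nodes is *transitive* if each node has an arc to every later node. For an integer $\omega\ge1$, define

$$\varphi(0)=0,\qquad \varphi(h)=\omega\,\bigl(1+2\varphi(h-1)\bigr).\tag{1}$$

Thus $\varphi(1)=\omega$, and $\varphi(h)=2^h-1$ when $\omega=1$. The following Ramsey-type fact is standard.

**Lemma 2.1.** A directed graph with no independent set larger than $\omega$ and no transitive sequence longer than $h$ has at most $\varphi(h)$ nodes.

*Proof.* For $h=0$ there is no node. For $h\ge1$, take a maximal independent set. Every other node is an in-neighbour or an out-neighbour of one of its members. Neither neighbourhood of a member contains a transitive sequence of length $h$, since the member would extend it. By induction, each neighbourhood has at most $\varphi(h-1)$ nodes. ∎

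### 2.2 Faces of Convex Sets

A *face* of a convex set $C$ is a convex subset $F$ that contains every segment of $C$ whose relative interior meets $F$. Intersections of faces are faces, and each point of $C$ lies in the relative interior of exactly one face [13, Section 18].

The *height* of $C$ is the largest $h$ for which there is a chain $F_0\subsetneq\dots\subsetneq F_h$ of nonempty faces. The following values are standard [12].

| Set | Height |
|---|---|
| half-line | $1$ |
| second-order cone of any dimension | $\le2$ |
| convex subset of $\mathbb R^3$, such as the exponential cone | $\le3$ |
| positive semidefinite cone of order $s$ | $s$ |

Consider a set

$$Q=\{v\in\mathcal A:\ M_kv\in C_k,\ k\in[r]\},\tag{2}$$

where $\mathcal A$ is an affine subspace, the $M_k$ are affine maps, and the $C_k$ are convex sets, all in finite dimension.

**Lemma 2.2.** For every nonempty face $G$ of $Q$ there are faces $F_k$ of $C_k$ such that $G=\{v\in Q: M_kv\in F_k,\ k\in[r]\}$.

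*Proof.* Take $v^\circ$ in the relative interior of $G$. Let $F_k$ be the face containing $M_kv^\circ$ in its relative interior. For $v\in Q$, put $v'=v^\circ+\delta(v^\circ-v)$ with $\delta>0$ small.

If $v\in G$, then $v'\in G$, and the face property of $F_k$ gives $M_kv\in F_k$. Conversely, if $M_kv\in F_k$ for all $k$, then $M_kv'\in F_k$ for all $k$. Hence $v'\in Q$, and the face property of $G$ gives $v\in G$. ∎

## 3 Problem Formulation

Consider $n$ agents and $m$ resources, with nominal coefficients $a_{ij}\in\mathbb R$, deviations $\hat a_{ij}\ge0$ and budgets $\gamma_j$. Put

$$J_j=\{i:\hat a_{ij}>0\},\qquad d_j=|J_j|,\qquad N=\sum_{j=1}^m d_j .$$

**Assumption 3.1.** Each $\gamma_j$ is an integer with $1\le\gamma_j\le d_j-1$.

The excluded integer budgets give ordinary linear constraints. For nonnegative allocations, the robust problem (4) of [3] is to minimize $\sum_i f_i(x_i)$ subject to $x_i\in\Omega_i$ and

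$$\rho_j(x):=\sum_{i=1}^n a_{ij}x_i+\max_{S\subseteq J_j,\ |S|=\gamma_j}\ \sum_{i\in S}\hat a_{ij}x_i\le b_j,\qquad j\in[m].\tag{3}$$

The vector version in [3] is covered by counting each coordinate of an agent as an agent, and each coordinate of a resource as a resource. The set to be described is the polyhedral cone

$$P=\{(x,b)\in\mathbb R^{n+m}:\ x\ge0,\ \rho(x)\le b\}.$$

By linear programming duality [4], $P$ is the projection of the system

$$\begin{gathered}
\sum_i a_{ij}x_i+\gamma_jz_j+\sum_{i\in J_j}w_{ij}\le b_j,\qquad z_j\ge0,\qquad x\ge0,\\
\hat a_{ij}x_i\le z_j+w_{ij},\qquad w_{ij}\ge0\qquad(j\in[m],\ i\in J_j).
\end{gathered}\tag{4}$$

This system has $2N+2m+n$ inequalities. Problem (5) of [3] is its distributed form, with local copies of $z_j$ tied together by equations.

**Definition 3.1.** A *reformulation* is a set $Q$ of the form (2), in variables $v=(x,b,y)$, whose projection onto $(x,b)$ is contained in $P$ and contains all points of $P$ in some neighbourhood of the origin. The constraints $M_kv\in C_k$ are its *blocks*, and $h_k$ denotes the height of $C_k$.

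Every exact description of $P$ of the form (2) is a reformulation. The auxiliary vector $y$ and the equations defining $\mathcal A$ are not counted, so consensus constraints are free.

The definition also covers problems with fixed capacities. Let $a_{ij}\ge0$, let all capacities be 1, and let all local sets be $[0,1]$. Give resource $j$ one additional agent, who uses only that resource, with the certain coefficient 1. If that agent's allocation is written as $1-b_j$, the feasible set is $P\cap[0,1]^{n+m}$, which agrees with $P$ near the origin.

Differentiable constraints reduce to linear ones.

**Lemma 3.1.** Let $Q=\{v\in\mathcal A:\psi_k(v)\le0,\ k\in[r]\}$ be a reformulation with differentiable convex functions $\psi_k$. Suppose Slater's condition holds, that is, all non-affine $\psi_k$ are negative at some point of $Q$. Then there is a reformulation with at most $r$ linear inequalities.

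*Proof.* Let $v_0\in Q$ project to the origin. Let $Q'$ consist of the $v\in\mathcal A$ with $\nabla\psi_k(v_0)^T(v-v_0)\le0$ for all $k$ active at $v_0$. Convexity gives $Q\subseteq Q'$. Each homogeneous linear inequality defining $P$ is valid on $Q$ and tight at $v_0$. The Karush-Kuhn-Tucker conditions at $v_0$ [13, Section 28] show that it is valid on $Q'$. Hence $Q'$ projects into $P$. ∎

The lower bound involves two parameters. The first is

$$H=\sum_{j=1}^m g_j\log\frac{d_j}{g_j},\qquad g_j=\min\{\gamma_j,\ d_j-\gamma_j\}.$$

It satisfies $\sum_jg_j\le H\le N$. The second is the *overlap number* $\omega$. This is the largest size of a set of resources in which every two distinct members satisfy $|J_j\cap J_{j'}|\ge2$. In particular, $\omega=1$ when any two of the sets $J_j$ share at most one agent.

## 4 Test Point Design

We start from an allocation in which every resource has a unique worst scenario. We then make the uncertain terms of one resource equal, and perturb one of them.

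Let $a_-$ and $a_+$ be the smallest and largest positive deviations, and fix $K>a_+/a_-$. For $j\in[m]$ and $t\in[n]$, choose

$$\zeta_{jt}\in\bigl(a_+K^{t-1},\ a_-K^{t}\bigr)$$

so that, for all $t,t'$,

$$\zeta_{jt}/\hat a_{ij}\ne\zeta_{j't'}/\hat a_{ij'}\qquad\text{whenever } j\ne j',\ i\in J_j\cap J_{j'}.\tag{5}$$

These numbers can be chosen one at a time, since each has finitely many forbidden values. Fix $\varepsilon\in(0,1)$ so small that multiplying one side of any relation (5) by $1\pm\varepsilon$ preserves the strict order of its two sides.

For a permutation $\sigma$ of $[n]$, define the base allocation $\xi_i=K^{\sigma(i)}$. Let $S_j$ consist of the $\gamma_j$ agents of $J_j$ with the largest values of $\sigma$. Let $t_j$ be the smallest of these values, and put $\theta_{ij}=\zeta_{jt_j}/\hat a_{ij}$ for $i\in J_j$. Then

$$\xi_i>\theta_{ij}\quad(i\in S_j),\qquad \xi_i<\theta_{ij}\quad(i\in J_j\setminus S_j).\tag{6}$$

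Denote by $e_j$ the inequality

$$\sum_i a_{ij}x_i+\sum_{i\in S_j}\hat a_{ij}x_i\le b_j .$$

It is valid on $P$ and tight at the origin. It is tight at $(x,\rho(x))$ exactly when $S_j$ attains the maximum in (3). In particular, it is tight there whenever $x$ satisfies (6) in place of $\xi$.

If $\gamma_j\le d_j/2$, put $R_j=S_j$ and $\varepsilon_j=-\varepsilon$. Otherwise put $R_j=J_j\setminus S_j$ and $\varepsilon_j=\varepsilon$. In both cases $|R_j|=g_j$. For $i\in J_j$, define the *test point* $p_{ji}=(x,\rho(x))\in P$ by

$$x_l=\begin{cases}\xi_l,& l\notin J_j,\\ \theta_{lj},& l\in J_j\setminus\{i\},\\ (1+\varepsilon_j)\theta_{ij},& l=i.\end{cases}\tag{7}$$

The dependence of these objects on $\sigma$ is not shown in the notation.

**Lemma 4.1.** (i) The inequality $e_j$ is tight at $p_{ji}$ if and only if $i\notin R_j$.

(ii) Let $\sigma$ be uniformly random, and condition on its values outside $J_j$. Then the points $p_{ji}$, $i\in J_j$, are fixed, and $R_j$ is a uniformly random $g_j$-subset of $J_j$.

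*Proof.* (i) At $p_{ji}$, all terms $\hat a_{lj}x_l$ with $l\in J_j\setminus\{i\}$ are equal. If $\varepsilon_j<0$, the term of $i$ is smaller, so the maximizers in (3) are the sets that avoid $i$. If $\varepsilon_j>0$, it is larger, so the maximizers are the sets that contain $i$.

(ii) The conditioning fixes the set $\sigma(J_j)$. It therefore fixes $t_j$ and every value in (7). The assignment of the values in $\sigma(J_j)$ to the agents of $J_j$ remains uniform. ∎

The next lemma is what prevents different resources from sharing constraints.

**Lemma 4.2.** Let $j\ne j'$ and $|J_j\cap J_{j'}|\le1$. For every $\sigma$, either $e_{j'}$ is tight at all points $p_{ji}$, $i\in J_j$, or $e_j$ is tight at all points $p_{j'i}$, $i\in J_{j'}$.

*Proof.* If the two sets are disjoint, both statements follow from (6). Otherwise let $l$ be the common agent. By (5) and symmetry, we may assume $\theta_{lj}>\theta_{lj'}$.

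Suppose $\xi_l>\theta_{lj'}$. Passing from $\xi$ to $p_{ji}$ changes no coordinate in $J_{j'}$ except $l$. The new value is at least $(1-\varepsilon)\theta_{lj}>\theta_{lj'}$. Hence (6) still holds for $j'$, and $e_{j'}$ is tight.

Otherwise $\xi_l<\theta_{lj'}<\theta_{lj}$. Passing from $\xi$ to $p_{j'i}$ changes no coordinate in $J_j$ except $l$. The new value is at most $(1+\varepsilon)\theta_{lj'}<\theta_{lj}$. Hence (6) still holds for $j$, and $e_j$ is tight. ∎

## 5 Main Result

Fix a reformulation $Q$. Over all $\sigma$ there are finitely many test points. After multiplication by one small positive number, which does not affect tightness, they all lie in the projection of $Q$. Choose one preimage in $Q$ for each distinct point. Write $v_{ji}$ for the preimage of $p_{ji}$, and $v_0$ for a preimage of the origin.

The points of $Q$ at which $e_j$ is tight form a face containing $v_0$. Let $F_{kj}\subseteq C_k$ be the faces that Lemma 2.2 assigns to it, and put

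$$W_{kj}=\{i\in J_j:\ M_kv_{ji}\notin F_{kj}\}.$$

Lemmas 2.2 and 4.1(i) give

$$R_j=\bigcup_{k=1}^r W_{kj}.\tag{8}$$

We show that each block contributes to few of these unions, and contributes little to each.

**Lemma 5.1.** For every $\sigma$ and $k$, the set $D_k=\{j:W_{kj}\neq\emptyset\}$ has at most $\varphi(h_k)$ elements. If $\omega=1$ and $C_k$ is the positive semidefinite cone of order $s$, then also $|D_k|\le s^2$.

*Proof.* For each $j\in D_k$, choose $i\in W_{kj}$ and put $u_j=M_kv_{ji}$. Then $u_j\in C_k\setminus F_{kj}$. Draw an arc from $j$ to $j'$ when $u_j\in F_{kj'}$. By Lemma 4.2, two nodes with $|J_j\cap J_{j'}|\le1$ are joined by an arc. So independent sets have at most $\omega$ nodes.

Let $j_1,\dots,j_\ell$ be a transitive sequence. Put $G_a=\bigcap_{c\ge a}F_{kj_c}$ for $a\le\ell$, and $G_{\ell+1}=C_k$. These faces are nested, and they all contain $M_kv_0$. Since $u_{j_a}\in G_{a+1}\setminus G_a$, the inclusions are strict, and $\ell\le h_k$. Lemma 2.1 gives the first claim.

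The second claim uses the rank argument of [14]. Each $F_{kj}$ consists of the positive semidefinite matrices whose range lies in some subspace $E_j\subseteq\mathbb R^s$. Choose $\beta_j$ in the range of $u_j$ but outside $E_j$. Choose $\beta'_j\perp E_j$ with $\beta_j^T\beta'_j\ne0$.

The matrix $X=(\beta_j^T\beta'_{j'})_{j,j'\in D_k}$ has rank at most $s$, and an arc from $j$ to $j'$ forces $X_{jj'}=0$. As $\omega=1$, every two nodes are joined. Hence the entrywise product of $X$ and $X^T$ is diagonal and nonsingular. Its rank is at most $s^2$. ∎

The next proof combines the small generating sets of faces in [12, Lemma 4.2] with a sampling argument in the style of Clarkson [15].

**Lemma 5.2.** Let $\sigma$ be uniformly random. For all $k$, $j$ and $\tau>0$,

$$\Pr\bigl[\,|W_{kj}|\log(d_j/g_j)\ge\tau\,\bigr]\le(d_j+1)^{h_k}\,2^{-\tau}.$$

*Proof.* Condition on the values of $\sigma$ outside $J_j$. By Lemma 4.1(ii), the points $M_kv_{ji}$ are now fixed. For $T\subseteq J_j$, let $\Phi(T)$ be the smallest face of $C_k$ containing $M_kv_0$ and all $M_kv_{ji}$ with $i\in T$. Put

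$$V(T)=\{i\in J_j:\ M_kv_{ji}\notin\Phi(T)\}.$$

The maps $\Phi$ and $V$ do not depend on $R_j$.

Take $T=J_j\setminus R_j$. By (8), $\Phi(T)\subseteq F_{kj}$, and therefore

$$W_{kj}\subseteq V(T)\subseteq R_j .$$

Go through the elements of $T$ and keep only those that enlarge the face generated so far. This yields a set $B$ with $|B|\le h_k$ and $\Phi(B)=\Phi(T)$. The event in the lemma thus implies that some $B\subseteq J_j$ with $|B|\le h_k$ satisfies

$$V(B)\subseteq R_j,\qquad |V(B)|\log(d_j/g_j)\ge\tau .$$

There are at most $(d_j+1)^{h_k}$ sets $B$. For a fixed $B$ satisfying the second condition, the first has probability at most $(g_j/d_j)^{|V(B)|}\le2^{-\tau}$, because $R_j$ is uniform. A union bound completes the proof. ∎

**Theorem 5.1.** Under Assumption 3.1, every reformulation satisfies

$$\sum_{k=1}^r(h_k+2)\,\varphi(h_k)\ \ge\ \Lambda:=\frac{H}{\log(N+1)},\tag{9}$$

where $\varphi$ is given by (1) with the overlap number $\omega$. If $\omega=1$, then $\varphi(h_k)$ may be replaced by $s^2$ for each positive semidefinite block of order $s$.

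*Proof.* A block of height zero has $F_{kj}=C_k$ and $W_{kj}=\emptyset$, so such blocks can be ignored. If more than $N$ blocks remain, (9) follows from $H\le N$.

Otherwise there are at most $Nm\le N^2$ pairs $(k,j)$. Apply Lemma 5.2 with $\tau=(h_k+2)\log(N+1)$. Each of the events has probability at most $(N+1)^{-2}$. Hence some $\sigma$ satisfies

$$|W_{kj}|\log(d_j/g_j)<(h_k+2)\log(N+1)\qquad\text{for all }k,j.$$

For this $\sigma$, (8) gives

$$H\le\sum_k\sum_{j\in D_k}|W_{kj}|\log\frac{d_j}{g_j}\le\log(N+1)\sum_k(h_k+2)\,|D_k| .$$

Lemma 5.1 now gives both claims. ∎

**Corollary 5.1.** Let Assumption 3.1 hold.

(i) A reformulation by linear inequalities has at least $\Lambda/(3\omega)$ inequalities. The same holds for differentiable convex inequalities satisfying Slater's condition.

(ii) Let $\omega=1$. A reformulation by linear and second-order cone constraints has at least $\Lambda/12$ blocks. If convex subsets of $\mathbb R^3$ are also allowed, it has at least $\Lambda/35$. A reformulation by linear matrix inequalities of order at most $s$ has at least $\Lambda/(s^3+2s^2)$ blocks.

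(iii) Suppose $\alpha d_j\le\gamma_j\le(1-\alpha)d_j$ for all $j$, and let $h\ge1$. A reformulation with blocks of height at most $h$ has at least

$$\frac{\alpha N}{(h+2)\,\varphi(h)\log(N+1)}$$

blocks. If $N\ge n$, system (4) has at most $4N$ inequalities. It is then optimal within a factor $O(\log N)$ for fixed $\alpha>0$, $h$ and $\omega$.

*Proof.* Parts (i) and (ii) follow from Theorem 5.1, Lemma 3.1 and the heights in Section 2.2. For (iii), use $H\ge\sum_jg_j\ge\alpha N$ and $2m\le N$. ∎

The factor $\omega$ in (i) is needed. Start from an instance with overlap number 1 and repeat each resource $\omega$ times. This multiplies $H$ and $N$ by $\omega$, while the copies can share the variables $z_j$ and $w_{ij}$ in (4).

## 6 Examples

### 6.1 Comparison with Other Uncertainty Sets

Let $\kappa\ge2$ be a power of 2. The agents are the $n=\kappa^2$ points of the affine plane over the field with $\kappa$ elements. The sets $J_j$ are its $m=\kappa^2$ non-vertical lines; a similar pattern is used in [9]. Take $\gamma_j=\kappa/2$ and any positive deviations on these sets. Then $\omega=1$, $N=n^{3/2}$ and $H=N/2$. By Corollary 5.1, every reformulation by linear and second-order cone constraints has at least

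$$\frac{n^{3/2}}{24\log(n^{3/2}+1)}\tag{10}$$

blocks. System (4) has $2n^{3/2}+3n$. With the same data, interval uncertainty is described by $2n$ linear inequalities. Ellipsoidal uncertainty is described by $n$ second-order cones and $n$ sign constraints.

Bound (10) persists if all zero deviations are replaced by a sufficiently small $\delta>0$. Indeed, the inequalities $e_j$ remain valid. The finitely many test allocations are positive, so $\rho$ is unchanged at them, and the proof applies with the original sets $J_j$.

### 6.2 Random Sparse Patterns

Fix $\eta\in(0,1/2)$, and let $m\le n$ and $2\le d\le n^{1/2-\eta}$. Draw $J_1,\dots,J_m$ independently and uniformly among the $d$-subsets of $[n]$. Put $c=\lceil2/\eta\rceil$ and $t=c^3$. We show that $\omega<2t$ with probability tending to 1 as $n\to\infty$.

The probability that some pair of agents lies in $c$ of the sets is at most

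$$n^2m^c(d/n)^{2c}\le n^{2-2\eta c}\le n^{-2}.$$

Suppose that no pair does, and that some $2t$ of the sets pairwise share two agents. Split them into two groups of $t$ sets, and let $U$ be the union of the first group. Each set of the second group contains at least $t/c=c^2$ distinct pairs from $U$, and hence at least $c$ agents of $U$.

Since $|U|\le td$, an independent random $d$-subset contains $c$ agents of $U$ with probability at most $(td^2/n)^c\le t^cn^{-4}$. The probability that two such groups exist is therefore at most $m^{2t}(t^cn^{-4})^t$, which tends to 0.

Thus, for fixed $\alpha$ and $h$, Corollary 5.1(iii) gives $\Omega(N/\log N)$ for almost every such pattern, simultaneously for all coefficient values.

### 6.3 Pooling the Local Inequalities

We finally check that the pooling in algorithm (8) of [3] is not exact. Take two agents joined by an edge of weight 1, with Laplacian $L$, and one resource. Let $a_i=\hat a_i=\gamma=1$ and $\Omega_i=[0,\infty)$. The local shares of the capacity are $b_1=4$ and $b_2=2$, and

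$$f_1(x_1)=\tfrac12(x_1-6)^2,\qquad f_2(x_2)=\tfrac12(x_2-4)^2 .$$

The assumptions of [3] hold. The equilibrium equations of its algorithm are $Lz=L\lambda^1=L\lambda^2=0$ and

$$\begin{aligned}
\bar x_i&=x_i-f_i'(x_i)-\lambda^1_i-\lambda^2_i,\\
\bar z_i&=z_i-\tfrac12\lambda^1_i+\lambda^2_i-(L\mu)_i,\\
\bar w_i&=w_i-\lambda^1_i+\lambda^2_i,\\
\bar\lambda^1_i&=\lambda^1_i+x_i+\tfrac12z_i+w_i-b_i+(Ly^1)_i,\\
\bar\lambda^2_i&=\lambda^2_i+x_i-z_i-w_i+(Ly^2)_i,
\end{aligned}$$

where $x,z,w,\lambda^1,\lambda^2$ are the positive parts of the barred variables. These equations are satisfied by

$$x=(3,1),\quad z=\lambda^1=(2,2),\quad \lambda^2=(1,1),\quad w=\mu=y^1=(0,0),\quad y^2=(0,1).$$

The worst-case load is $3+1+3=7$, which exceeds the capacity 6. Only the sum of the inequalities $x_i\le z_i+w_i$ is enforced. Hence Lemma 4.1 and Theorem 5.1(ii) of [3] do not hold as printed. System (4) itself is exact, and nothing above relies on those two statements.

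## 7 Conclusion

For balanced budgets, bounded overlap and $N\ge n$, the dual reformulation of robust resource allocation can be shortened by at most a logarithmic factor. This holds for all coefficient values, and it remains true when second-order cones or other convex constraints of bounded height are allowed. Whether the logarithm can be removed is left open. The bound does not match (4) for small budgets or heavily overlapping resources, and it does not address approximate reformulations.
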